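# An elementary proof of the validity of the regenerative block bootstrap for null recurrent Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Regenerative Block bootstrap* was shown by Fernández [9] to be valid for integrals with respect to the invariant measure of an atomic $\beta$-null recurrent Markov chain. We prove this theorem with one Taylor expansion, one telescoping sum and Markov's inequality. The proof needs no condition on the tail of the return time, and it gives almost sure convergence in place of convergence in probability.

---

Efron's bootstrap [8] extends naturally to a Markov chain with a recurrent atom, because the visits to the atom cut the trajectory into i.i.d. blocks. The *Regeneration-based bootstrap* of Athreya and Fuh [2] and Datta and McCormick [7] draws as many blocks as were observed. The *Regenerative Block bootstrap* (RBB) of Bertail and Clémençon [5] draws blocks until their total length exceeds that of the data. Both methods were first studied for positive recurrent chains.

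Fernández [9] extended them to $\beta$-null recurrent chains. The difficult case is the RBB, treated in the main result of that paper [9, Theorem 2.1]. The number of resampled blocks depends on the summands and does not concentrate around a deterministic value, so Anscombe's theorem [1] does not apply. The proof in [9], the only one we know, proceeds by finding the limit of this number. It takes an almost sure representation of the ordered block lengths, following [12, 13]. It then applies a functional limit theorem for resampled heavy-tailed sums [4], inverts the resulting processes in the Skorokhod space, and concludes with a time-change theorem from [11].

Our purpose is to show that this limit is not needed. The event that the first $k$ blocks fit in the available length is symmetric in those blocks. On any such event, adding a block and deleting a block have almost the same mean effect on a smooth function of the normalized sum. Summing this relation over $k$ replaces the random index by a deterministic one. The only limit theorems used are the strong law of large numbers, Lindeberg's form of the Central Limit Theorem and Lévy's continuity theorem.

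The ingredients have precedents. The symmetry of a sample collected under a fixed budget has been used to study unbiased estimation by Pathak [16] and by Glynn and Heidelberger [10]. Cancelling a forward drift against a backward drift is the idea of the Lyons–Zheng decomposition of reversible Markov processes [15]. Telescoping third-order Taylor expansions goes back to Lindeberg [14]. We have not seen these ideas combined for randomly indexed sums.

Section 1 fixes the notation and states the lemma on random indices. Sections 2 and 3 treat the two bootstrap methods, and Section 4 gives some closing comments. The proofs are collected in Section 5. The whole proof of the main theorem is in Sections 5.1 and 5.2.

## 1. Background on recurrent atomic Markov chains

### 1.1. Notation and definitions

Let $\mathbf X=(X_t)_{t\ge0}$ be a homogeneous irreducible Markov chain with kernel $P$ and an accessible atom $\boldsymbol\alpha$. Thus $P(x,\cdot)$ is the same for all $x\in\boldsymbol\alpha$. As in [9, Section 1.1], the atom is visited infinitely often with probability one. We write $1\le\tau(1)<\tau(2)<\cdots$ for the times of these visits. Counting a visit at time $0$ as the first one would change nothing below.

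The occupation measure
$$\pi_{\boldsymbol\alpha}(A)=\mathbb E_{\boldsymbol\alpha}\sum_{t=1}^{\tau(1)}\mathbb I\{X_t\in A\}$$
is invariant. The chain is *$\beta$-null recurrent* [11] if $\mathbb P_{\boldsymbol\alpha}(\tau(1)>n)$ is regularly varying with index $-\beta$, where $0<\beta<1$. We do not assume this.

Throughout, $Z$ is a standard normal variable and $\Phi$ is its distribution function. We denote by $\mathcal G$ the set of $g\in C^3(\mathbb R)$ such that $|g|,|g'|,|g''|,|g'''|\le1$. A statistic whose denominator vanishes is set equal to $0$.

### 1.2. Block decomposition

By the strong Markov property, the blocks
$$\mathcal B_j=(X_{\tau(j)+1},\dots,X_{\tau(j+1)}),\qquad j\ge1,$$
are i.i.d. and independent of $\tau(1)$. Let $\ell(\mathcal B_j)\ge1$ be the length of $\mathcal B_j$, and let $T(n)$ be the number of these blocks completed by time $n$. Then
$$T(n)\to\infty\ \text{ a.s.}\qquad\text{and}\qquad\sum_{j=1}^{T(n)}\ell(\mathcal B_j)\le n.\tag{1}$$

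### 1.3. Linear functionals and random indices

Let $f$ be $\pi_{\boldsymbol\alpha}$-integrable, and let $f(\mathcal B_j)$ be the sum of $f$ over $\mathcal B_j$. Its mean is $\mu=\int f\,d\pi_{\boldsymbol\alpha}$. We assume that
$$0<\sigma^2=\operatorname{Var}f(\mathcal B_1)<\infty.\tag{2}$$
This is the moment hypothesis of [9, Theorem 2.1], where positivity is implicit in the division by the empirical standard deviation. Define
$$\hat\mu_n=\frac1{T(n)}\sum_{j=1}^{T(n)}f(\mathcal B_j),\qquad \hat\sigma_n^2=\frac1{T(n)}\sum_{j=1}^{T(n)}\bigl(f(\mathcal B_j)-\hat\mu_n\bigr)^2,\qquad \rho_n=\max_{1\le j\le T(n)}\frac{|f(\mathcal B_j)-\hat\mu_n|}{\hat\sigma_n\sqrt{T(n)}}.$$

Given i.i.d. random elements $V_1,V_2,\dots$, we call a random variable $N$ with values in $\{0,1,2,\dots\}$ a *symmetric index* if, for every $k\ge1$, the indicator $\mathbb I\{N\ge k\}$ is a symmetric measurable function of $V_1,\dots,V_k$.

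**Lemma 1.1 (Normal approximation at a symmetric index).** *Let $V_1,V_2,\dots$ be i.i.d., and let $\xi_j=h(V_j)$ satisfy $\mathbb E\xi_j=0$, $\mathbb E\xi_j^2=1$ and $|\xi_j|\le b$. Put $W_k=(\xi_1+\dots+\xi_k)/\sqrt k$ and $W_0=0$. For every symmetric index $N$, every $g\in\mathcal G$ and every integer $m\ge1$,*
$$|\mathbb E g(W_N)-\mathbb E g(Z)|\le\frac{11\,b}{\sqrt m}+2\,\mathbb P(N<m).$$

**Remark 1.1.** The following picture motivates the proof but is not used in it. On the time scale $\log k$, the sequence $W_k$ resembles a stationary Ornstein–Uhlenbeck process. That process is reversible, so its forward and backward drifts agree. Conditioning on a symmetric event in $V_1,\dots,V_k$ leaves both drifts available: $\xi_{k+1}$ remains independent of the past, and $\xi_1,\dots,\xi_k$ remain exchangeable.

## 2. The regenerative block-bootstrap algorithm

Write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given $X_0,\dots,X_n$. For the estimator $\hat\mu_n$, the RBB [5, 9] works as follows.

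1. Extract the complete blocks $\mathcal B_1,\dots,\mathcal B_{T(n)}$ from the data.
2. Draw $\mathcal B_1^*,\mathcal B_2^*,\dots$ independently and uniformly from this list.
3. Keep the first $T_n^*$ draws, where
$$T_n^*=\max\{k:\ \ell(\mathcal B_1^*)+\dots+\ell(\mathcal B_k^*)\le n\}.$$
4. Compute the empirical mean $\mu_n^*$ and standard deviation $\sigma_n^*$ of $f(\mathcal B_1^*),\dots,f(\mathcal B_{T_n^*}^*)$.

Each observed block has length between $1$ and $n$, so $1\le T_n^*\le n$. This variable is denoted by $T^*(n,T(n))$ in [9].

**Theorem 2.1 (Validity of the RBB).** *Let $\mathbf X$ be a Markov chain with an accessible atom that is visited infinitely often almost surely. Let $f$ be a $\pi_{\boldsymbol\alpha}$-integrable function satisfying (2), and put*
$$L_n^*=\frac{\sqrt{T_n^*}}{\hat\sigma_n}\,(\mu_n^*-\hat\mu_n).$$
*Then*
$$\sup_{x\in\mathbb R}\bigl|\mathbb P^*(L_n^*\le x)-\Phi(x)\bigr|\longrightarrow0\quad\text{almost surely.}\tag{3}$$
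*Moreover, for every sample with $\hat\sigma_n>0$,*
$$\sup_{g\in\mathcal G}\bigl|\mathbb E^*g(L_n^*)-\mathbb Eg(Z)\bigr|\le15\,\rho_n^{2/3}.\tag{4}$$

Theorem 2.1 of [9] asserts that $\mathbb P^*(L_n^*\le x)\to\Phi(x)$ in probability, for each $x$, when the chain is $\beta$-null recurrent. It is therefore contained in (3).

To build confidence intervals, one compares
$$H_n(x)=\mathbb P\left(\frac{\sqrt{T(n)}}{\hat\sigma_n}(\hat\mu_n-\mu)\le x\right)\quad\text{with}\quad H_{RBB}(x)=\mathbb P^*\left(\frac{\sqrt{T_n^*}}{\sigma_n^*}(\mu_n^*-\hat\mu_n)\le x\right).$$
This comparison also holds without a tail condition. It is a complement to Theorem 2.1 and plays no part in its proof.

**Proposition 2.1.** *Under the hypotheses of Theorem 2.1,*

*(i) $\sup_x|H_n(x)-\Phi(x)|\to0$;*

*(ii) $\sup_x|H_{RBB}(x)-H_n(x)|\to0$ almost surely.*

For $\beta$-null recurrent chains, the Central Limit Theorem in (i) is due to Athreya and Roy [3]; see also [9, Corollary 1.2].

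## 3. The regeneration-based bootstrap algorithm

The method of [2, 7] keeps exactly $T(n)$ draws in step 3. Given the data, this index is constant, and a constant is a symmetric index. We thus recover [9, Theorem 3.1], which is the theorem of Bickel and Freedman [6, Theorem 2.1] read along the sequence $T(n)$.

**Theorem 3.1 (Validity of the Regeneration-based bootstrap).** *Under the hypotheses of Theorem 2.1, the convergence (3) remains true with $L_n^*$ replaced by*
$$\frac1{\hat\sigma_n\sqrt{T(n)}}\sum_{j=1}^{T(n)}\bigl(f(\mathcal B_j^*)-\hat\mu_n\bigr).$$

## 4. Conclusions and perspectives

The first-order validity of the RBB rests on two properties of the algorithm. Whether $k$ blocks fit does not depend on their order, and the observed blocks have total length at most $n$. Neither property involves the law of the return time. The same proof therefore covers positive recurrent chains, $\beta$-null recurrent chains, and null recurrent chains whose return times have irregular tails.

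We make no claim that the exponent in (4) is optimal. The bound compares the bootstrap law with the normal law, so it does not decide whether the RBB is second-order accurate for null recurrent chains.

## 5. Proofs

### 5.1. Proof of Lemma 1.1

Note that $b\ge1$, $|W_j|\le b\sqrt j$ and $\mathbb EW_j^2\le1$.

**The increments.** For $k\ge1$, put $D_\pm=W_{k\pm1}-W_k$. From
$$\sqrt k\,W_k=\sqrt{k+1}\,W_{k+1}-\xi_{k+1}=\sqrt{k-1}\,W_{k-1}+\xi_k$$
we get
$$\sqrt k\,D_+=\xi_{k+1}-\frac{W_{k+1}}{\sqrt k+\sqrt{k+1}},\qquad \sqrt k\,D_-=-\xi_k+\frac{W_{k-1}}{\sqrt k+\sqrt{k-1}}.$$
Each of the two fractions is at most $b$ in absolute value and at most $k^{-1/2}$ in $L^2$ norm. Hence
$$|D_\pm|\le\frac{2b}{\sqrt k},\qquad \mathbb ED_\pm^2\le\frac4k,\qquad \mathbb E|D_\pm|^3\le\frac{8b}{k^{3/2}}.\tag{5}$$
Expanding the squares and applying the Cauchy–Schwarz inequality also gives
$$\mathbb E|kD_+^2-\xi_{k+1}^2|\le\frac3{\sqrt k},\qquad \mathbb E|kD_-^2-\xi_k^2|\le\frac3{\sqrt k}.\tag{6}$$

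**A step forward against a step backward.** Let $k\ge2$, and let $U$ be a symmetric function of $V_1,\dots,V_k$ with $|U|\le1$. By independence, $\mathbb E[U\xi_{k+1}]=0$. By symmetry, $\mathbb E[U\xi_j]=\mathbb E[UW_k]/\sqrt k$ for every $j\le k$. Therefore
$$\bigl|\mathbb E[U(D_+-D_-)]\bigr|=\left(\sqrt{\frac k{k+1}}-\sqrt{\frac{k-1}k}\right)\bigl|\mathbb E[UW_k]\bigr|\le\frac1{k^2},\tag{7}$$
because the two roots have sum at least $1$ and their squares differ by $1/(k(k+1))$.

Independence and symmetry apply in the same way to the squares. Since $\operatorname{Var}(\xi_1^2)\le\mathbb E\xi_1^4\le b^2$,
$$\bigl|\mathbb E[U(\xi_{k+1}^2-\xi_k^2)]\bigr|=\Bigl|\mathbb E\Bigl[U\Bigl(1-\frac1k\sum_{j=1}^k\xi_j^2\Bigr)\Bigr]\Bigr|\le\frac b{\sqrt k}.$$
Together with (6), this yields
$$\bigl|\mathbb E[U(D_+^2-D_-^2)]\bigr|\le\frac{7b}{k^{3/2}}.\tag{8}$$

Taylor's formula at $W_k$ gives
$$g(W_{k+1})-g(W_{k-1})=g'(W_k)(D_+-D_-)+\tfrac12g''(W_k)(D_+^2-D_-^2)+R,$$
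with $|R|\le(|D_+|^3+|D_-|^3)/6$. Multiply by $\mathbb I\{N\ge k\}$ and take expectations. Both this indicator and $W_k$ are symmetric in $V_1,\dots,V_k$. We may thus apply (7) with $U=\mathbb I\{N\ge k\}g'(W_k)$ and (8) with $U=\mathbb I\{N\ge k\}g''(W_k)$. The remainder is controlled by (5). As $1+\frac72+\frac83<8$, we obtain
$$\Bigl|\mathbb E\Bigl[\mathbb I\{N\ge k\}\bigl(g(W_{k+1})-g(W_{k-1})\bigr)\Bigr]\Bigr|\le\frac{8b}{k^{3/2}}.\tag{9}$$

**Summation.** With $M=\max(N,m)$, we have the telescoping identity
$$\sum_{k>m}\mathbb I\{N\ge k\}\bigl(g(W_{k+1})-g(W_{k-1})\bigr)=g(W_{M+1})+g(W_M)-g(W_{m+1})-g(W_m).$$
The partial sums telescope too, so they are bounded by $4$ in absolute value and we may take expectations term by term. By (9) and $\sum_{k>m}k^{-3/2}\le2/\sqrt m$, the expectation of the left side is at most $16b/\sqrt m$ in absolute value.

The first bound in (5) holds pathwise for all $k$, in particular for $k=M$ and $k=m$. The right side therefore differs from $2g(W_M)-2g(W_m)$ by at most $4b/\sqrt m$. It follows that
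$$|\mathbb Eg(W_M)-\mathbb Eg(W_m)|\le\frac{10b}{\sqrt m}.\tag{10}$$

At the fixed index $m$ we use Lindeberg's bound [14]. Replace $\xi_1,\dots,\xi_m$ one at a time by independent standard normal variables. The first two moments agree, so by Taylor's formula each replacement changes the expectation of $g$ by at most $(\mathbb E|\xi_1|^3+\mathbb E|Z|^3)/(6m^{3/2})$. Since $\mathbb E|\xi_1|^3\le b$ and $\mathbb E|Z|^3\le2$,
$$|\mathbb Eg(W_m)-\mathbb Eg(Z)|\le\frac b{\sqrt m}.\tag{11}$$
Finally, $|\mathbb Eg(W_N)-\mathbb Eg(W_M)|\le2\,\mathbb P(N<m)$. Adding this to (10) and (11) proves the lemma. ∎

### 5.2. Proof of Theorem 2.1

Fix a sample with $\hat\sigma_n>0$ and write $T=T(n)$. Under $\mathbb P^*$, the blocks $V_j=\mathcal B_j^*$ are i.i.d., and the variables
$$\xi_j=\frac{f(\mathcal B_j^*)-\hat\mu_n}{\hat\sigma_n}$$
have mean $0$ and variance $1$. They are bounded in absolute value by $b=\rho_n\sqrt T\ge1$, and $L_n^*=W_{T_n^*}$. Since lengths are positive,
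$$\{T_n^*\ge k\}=\{\ell(\mathcal B_1^*)+\dots+\ell(\mathcal B_k^*)\le n\},$$
so $T_n^*$ is a symmetric index. By (1), $\mathbb E^*\ell(\mathcal B_1^*)\le n/T$, and Markov's inequality gives
$$\mathbb P^*(T_n^*<m)=\mathbb P^*\Bigl(\sum_{j=1}^m\ell(\mathcal B_j^*)>n\Bigr)\le\frac mT.\tag{12}$$
Lemma 1.1 now shows that, for every $g\in\mathcal G$,
$$|\mathbb E^*g(L_n^*)-\mathbb Eg(Z)|\le11\rho_n\sqrt{\frac Tm}+\frac{2m}T.$$
Take $m=\lceil\rho_n^{2/3}T\rceil$. Since $\rho_n^{2/3}T=(bT)^{2/3}\ge1$, we have $\rho_n^{2/3}\le m/T\le2\rho_n^{2/3}$, and (4) follows.

By the strong law of large numbers, the averages of $f(\mathcal B_j)$ and of $f(\mathcal B_j)^2$ converge almost surely. Convergence of the latter implies $f(\mathcal B_k)^2/k\to0$, hence $\max_{j\le k}|f(\mathcal B_j)|=o(\sqrt k)$. As $T(n)\to\infty$, there is an event of probability one on which $\hat\mu_n\to\mu$, $\hat\sigma_n\to\sigma>0$ and $\rho_n\to0$.

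For each real $t$, the functions $x\mapsto\cos tx$ and $x\mapsto\sin tx$ belong to $\mathcal G$ after division by $\max(1,|t|^3)$. On the above event, (4) therefore gives $\mathbb E^*e^{itL_n^*}\to e^{-t^2/2}$ for all $t$. By Lévy's continuity theorem, the conditional distribution functions converge to $\Phi$. The convergence is uniform because $\Phi$ is continuous. This proves (3). ∎

### 5.3. Proof of Proposition 2.1

**(i)** Put $Y_j=f(\mathcal B_j)-\mu$, $C_k=\sum_{j=1}^k\ell(\mathcal B_j)$ and $N_n=\max\{k\ge0:C_k\le n\}$. On $\{\tau(1)\le n\}$ we have $T(n)=N_{n-\tau(1)}$, and $\tau(1)$ is finite and independent of the blocks. By conditioning on $\tau(1)$ and using $\hat\sigma_n\to\sigma$, it suffices to show that
$$N_n^{-1/2}\sum_{j\le N_n}Y_j\xrightarrow{d}\sigma Z.\tag{13}$$

Define $a_n>0$ by $\mathbb Ee^{-\ell(\mathcal B_1)/n}=e^{-1/a_n}$. Then $a_n\to\infty$ by dominated convergence. Markov's inequality, applied to $e^{-C_k/n}$ and to $1-e^{-C_k/n}$, gives
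$$\mathbb P(N_n\ge k)\le e^{1-k/a_n},\qquad \mathbb P(N_n<k)\le\frac{1-e^{-k/a_n}}{1-e^{-1}}\le\frac{2k}{a_n}.\tag{14}$$

Write $Y_j=Y_j'+Y_j''$, where $Y_j'$ is $Y_j\mathbb I\{|Y_j|\le K\}$ minus its mean. As $K\to\infty$, we have $\sigma_K^2=\operatorname{Var}Y_1'\to\sigma^2$ and $s_K^2=\operatorname{Var}Y_1''\to0$. For fixed large $K$, apply Lemma 1.1 to the variables $Y_j'/\sigma_K$ and the symmetric index $N_n$. Letting $n\to\infty$ and then $m\to\infty$, and using (14), we get
$$N_n^{-1/2}\sum_{j\le N_n}Y_j'\xrightarrow{d}\sigma_KZ.$$
For $\delta>0$ and $c>1$, Kolmogorov's maximal inequality gives
$$\mathbb P\Bigl(\Bigl|\sum_{j\le N_n}Y_j''\Bigr|>\delta\sqrt{N_n}\Bigr)\le\mathbb P\bigl(N_n\notin[a_n/c,\,ca_n]\bigr)+\frac{c^2s_K^2}{\delta^2}.$$
By (14), the upper limit in $n$ of the right side is at most $2/c+e^{1-c}+c^2s_K^2/\delta^2$. This tends to $0$ when $K\to\infty$ and then $c\to\infty$. The truncation error is thus negligible, and (13) follows.

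**(ii)** By (i) and (3), it suffices to show that $\sigma_n^*/\hat\sigma_n\to1$ in $\mathbb P^*$-probability along almost every trajectory. Keep $\xi_j$, $b$ and $m$ as in Section 5.2, and put $Q_k=k^{-1}\sum_{j\le k}\xi_j^2$. Then
$$(\sigma_n^*/\hat\sigma_n)^2=Q_{T_n^*}-(L_n^*)^2/T_n^*.$$
The last term tends to $0$ in $\mathbb P^*$-probability by (3) and (12). The averages $Q_k$ form a reverse martingale, so Doob's maximal inequality and (12) give
$$\mathbb P^*\bigl(|Q_{T_n^*}-1|>\delta\bigr)\le\frac mT+\frac{b^2}{m\delta^2}\le2\rho_n^{2/3}+\frac{\rho_n^{4/3}}{\delta^2}.$$
The right side tends to $0$ almost surely. ∎

### 5.4. Proof of Theorem 3.1

In the notation of Section 5.2, the statistic is $W_T$. By (11) with $m=T$, we have $|\mathbb E^*g(W_T)-\mathbb Eg(Z)|\le\rho_n$ for all $g\in\mathcal G$. The last two paragraphs of Section 5.2 then apply with this bound in place of (4). ∎
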